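# How Much Interaction Is Needed to Check Pareto-Optimality Deterministically in Single-Peaked House Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diver (Beynier et al., 2020) uses $O(n)$ bits to check whether an allocation of $n$ houses is Pareto-optimal under strict single-peaked preferences. However, it takes a linear number of rounds, and it may put a linear number of questions to one agent. We determine how far both quantities can be reduced by deterministic protocols in which a center, knowing the axis, asks batches of yes/no questions. Our main result is that $R\ge 2$ rounds require $\Omega(n(\log n)^{1/(R-1)})$ bits from the agents. This is tight up to a factor $O(R\log\log n)$. For linear communication, $\Theta(\log\log n)$ rounds are necessary and sufficient, and $\Theta(\log n)$ if the questions must be pairwise comparisons. Finally, whatever the number of rounds, some agent has to answer $\Omega(\log\log n)$ questions in the worst case. This bound too is attained with linear communication.

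## 1. Introduction

In a *house market* (Shapley and Scarf, 1974), each of $n$ agents holds one indivisible resource. A basic question is whether the allocation is Pareto-optimal, or whether some agents could still gain by trading. When the preferences are on record, this can be decided in quadratic time (Abraham et al., 2005), and also efficiently in parallel (Zheng and Garg, 2019). When they are private, the agents have to be questioned.

For *single-peaked* preferences (Black, 1948), few questions are needed. Building on the Crawler of Bade (2019), Beynier et al. (2020) designed the *Diver*, which collects at most $4n$ bits, and proved that $\Omega(n)$ bits are necessary. But the Diver waits for each answer before asking the next question, and it may return to the same agent again and again. A center would rather send out a few short questionnaires, each to many agents at once.

The cost of limiting interaction has been studied for *finding* approximately optimal allocations (Dobzinski et al., 2014; Alon et al., 2015; Braverman and Oshman, 2017). For *checking* a single-peaked allocation, we know of no earlier lower bound beyond $\Omega(n)$, for any number of rounds.

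In this note we show that the Diver can be improved enormously in both respects, and that in both the limit is $\log\log n$. All results concern deterministic protocols with yes/no questions. Only the answers are counted, and computation is free.

- With $R\ge2$ rounds, $O(Rn(\log n)^{1/(R-1)}\log\log n)$ bits suffice (Section 3), and $\Omega(n(\log n)^{1/(R-1)})$ are necessary (Section 4). Thus a second round saves only a constant factor over a single one, while a third brings the cost per agent from $\log n$ down to about $\sqrt{\log n}$.
- With $O(n)$ bits, the optimal number of rounds is $\Theta(\log\log n)$. It is $\Theta(\log n)$ if the questions are pairwise comparisons, as those of the Diver are (Section 5).
- The optimal number of questions put to the busiest agent is $\Theta(\log\log n)$ (Section 6).

Several of our tools are borrowed. The main lower bound adapts the round elimination method that Miltersen et al. (1998) applied to the two-party greater-than problem. Here it has to treat $n$ simultaneous speakers with only an average budget, and a separate argument for the last two rounds gives the exact exponent. The protocols use list decoding (Elias, 1957), search over prefix lengths (van Emde Boas, 1977), and the maximum-finding theorem of Gao et al. (1993). They split the axis into blocks much as parallel merging algorithms do (Valiant, 1975).

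## 2. Preliminaries

There are $n\ge2$ agents $a_1,\dots,a_n$ and resources $r_1\lhd\dots\lhd r_n$ on a publicly known axis. Agent $a_i$ holds $r_i$, and we identify both with the position $i$. Her preference $\succ_i$ is a linear order which is *single-peaked*: it decreases on each side of her top resource. The problem CheckPO asks whether the allocation is Pareto-optimal, that is, whether every other allocation makes some agent worse off.

We say that $i$ *envies* $j$ if $r_j\succ_i r_i$. Two agents who envy each other form a *swap pair*. The resources that $a_i$ likes at least as much as $r_i$ form an interval with $r_i$ at one end.

**Definition 1.** The *reach* $e_i$ of agent $i$ is the position of the other end of this interval.

Every reach $e$ can occur. It suffices to rank the resources by their distance to $(i+e)/2+1/4$ if $e\ge i$, and to $(i+e)/2-1/4$ if $e<i$. Our lower bounds use only these preferences.

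The following fact is known (Damamme et al., 2015; Beynier et al., 2021).

**Observation 1.** *The allocation is Pareto-optimal if and only if there is no swap pair, that is, no $i,j$ with $e_j\le i<j\le e_i$.*

*Proof.* A swap pair gives an improvement. Conversely, take an improving cycle and list its members along the axis. The first moves right and the last moves left. So there are consecutive members $i<j$ such that $i$ moves right and $j$ moves left. Then $e_i\ge j$ and $e_j\le i$. ∎

**Definition 2.** A *protocol* is deterministic and proceeds in *rounds*. In each round the center, given all earlier answers, puts to each agent a possibly empty list of yes/no questions about her preference. The *cost* is the worst-case total number of answers, or bits. The *load* is the worst-case number of answers given by a single agent.

The questions are arbitrary, so the center may request any message of a prescribed length. Given the answers so far, a preference is *possible* for an agent if it agrees with her own answers. Every combination of possible preferences produces these same answers.

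Every protocol for CheckPO costs at least $n-1$ (Beynier et al., 2020). Indeed, when everybody holds her top, two agents left unquestioned might as well form a swap pair. In the other direction, announcing all reaches costs $n\lceil\log n\rceil$ and takes one round. Logarithms are in base 2.

**Example 1.** Let $a_1$ rank the resources from right to left, and let all other agents hold their tops. The reaches are $n,2,3,\dots,n$, so the allocation is Pareto-optimal. The Diver removes $a_2,a_3,\dots$ one at a time, and after each removal asks $a_1$ whether she wants the next resource. Its load and its number of rounds are both linear.

When describing protocols we assume that $n=2^d$, adding at the right end dummy agents who hold their tops. A *dyadic interval* of *scale* $\ell$ is one of the $n/2^\ell$ consecutive intervals of length $2^\ell$. For $\ell\ge d$ it is the whole axis.

When the axis is cut into consecutive blocks, two pairs of blocks $(P,T)$ and $(P',T')$ *cross* if $P<P'<T<T'$. Pairs without a crossing are the edges of an outerplanar graph, which gives the next observation.

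**Observation 2.** *Among $m$ blocks, a family of pairs $P<T$ without a crossing has fewer than $2m$ members.*

## 3. The Sonar

Our first procedure rests on a dichotomy. If many neighbours reach into the same region, they can share the cost of naming it. If few do, they can afford to announce their reaches in full. The sharing is done by a standard list-decodable code.

**Lemma 1.** *Let $D,K,s$ be positive integers with $s\ge4DK^2$. There are maps $f_1,\dots,f_s:\{0,1\}^D\to\{1,\dots,16K^2\}$ with the following property. If some of $s$ agents hold strings $x_i$ and announce the fingerprints $f_i(x_i)$, the center can compute a list of fewer than $2K$ strings containing every string held by more than $s/K$ of them.*

*Proof.* Choose the maps at random and put $a=\lceil s/(2K^2)\rceil\ge2D$. Two distinct strings agree under at least $a$ maps with probability at most $(\mathrm{e}s/(16K^2a))^a\le2^{-a}$. There are fewer than $2^{2D}$ pairs of strings, so for some choice any two agree under fewer than $s/(2K^2)$ maps.

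List the strings that match more than $s/K$ announcements. If there were $2K$ of them, together they would match more than $2s-\binom{2K}{2}s/(2K^2)>s$ announcements, which is impossible. ∎

Shorter strings are padded with zeros. Fix $R\ge2$ and set
$$t=\lceil d^{1/(R-1)}\rceil,\qquad K=d^2,\qquad \ell_0=\lceil\log(4dK^2)\rceil .$$
At scale $\ell$, the *block* of agent $i$ is the dyadic interval containing $i$, and her *target* is the one containing $e_i$. She *sounds* a scale $\ell_0<\ell<d$ by announcing the fingerprint of her target. Here Lemma 1 is applied within each block, with $s=2^\ell$ and $D=d$. Her target is *listed* if it appears on the list of her block. At scales $\ell\ge d$ she sends nothing and her target counts as listed.

Each agent maintains a *range* of scales $[x,y]$, initially $[\ell_0,\ell_0+t^{R-1}]$, with two properties:

- the center knows her target at scale $y$;
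- either $x=\ell_0$, or she has sounded $x$ and her target there is not listed.

The *Sonar* runs as follows.

1. In each of the rounds $1,\dots,R-2$, every agent cuts her range into $t$ equal parts and sounds the $t-1$ cut points.
2. At the start of her next message, she names the smallest cut point at which her target is listed, together with its index in the list. Her new range is the part ending at that point. If there is no such point, she says so and takes the last part. Both properties are preserved.
3. In round $R-1$ her range $[x,y]$ has $y-x=t$. She sends $t$ bits specifying her target at scale $x$, and $\ell_0$ bits locating $e_i$ within its interval of scale $\ell_0$. If $x=\ell_0$, her reach is now known. Otherwise she is *pending* at scale $x$.
4. A pending agent with block $P$ and target $T$ is *shadowed* if some agent pending at the same scale has block $P'$ and target $T'$ with $P<P'<T<T'$ or $P>P'>T>T'$. In round $R$, the pending agents who are not shadowed announce their reaches.

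The center returns 'not PO' if and only if it knows of a swap pair.

**Theorem 1.** *For every $R\ge2$, the Sonar solves CheckPO in $R$ rounds at cost $O(Rn(\log n)^{1/(R-1)}\log\log n)$.*

*Proof.* At the end the center knows whether $i$ envies $j$, unless $i$ is shadowed and $j$ lies in her target. Suppose that a swap pair exists, and take one, $i<j$, with $j-i$ minimal. If $i$ were shadowed by $i'$ with $j$ in the target of $i$, we would have $e_j\le i<i'<j<e_{i'}$. Then $i',j$ would be a closer swap pair. The same argument applies to $j$, so the center knows that $i$ and $j$ envy each other.

In each round before the last, an agent sends $O(t\log d)$ bits. For the last round, fix a scale $\ell$. The cut points of round $j$ are of the form $\ell_0+ut^{R-1-j}$ with $t\nmid u$, so all soundings of $\ell$ occur in the same round. By Lemma 1, at most $2^\ell/K$ agents pending at $\ell$ share a given block and target.

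Among the unshadowed agents, the pairs (block, target) pointing right do not cross, and neither do those pointing left. Counting also the pairs with $P=T$, Observation 2 leaves at most $5n/2^\ell$ pairs. Hence at most $5n/K$ agents pending at $\ell$ speak in round $R$. There are at most $d$ scales and a reach takes $d$ bits, so this round costs at most $5n$. ∎

## 4. A lower bound for every number of rounds

We now show that the exponent $1/(R-1)$ cannot be improved.

**Theorem 2.** *For all $n\ge 2$ and $R\ge2$, every $R$-round protocol for CheckPO has cost at least $n(\log n)^{1/(R-1)}/24000$.*

Fix such a protocol, of cost $C$. Put
$$c=\lceil2C/n\rceil,\qquad k=2^{100c},\qquad s=8k,\qquad t=3000c,$$
$$q_0=10^5k^3,\qquad q_{j+1}=(2q_j)^t,\qquad Q=q_{R-2}.$$
We assume that $n\ge8sQ$ and derive a contradiction.

**The instances.** Let $M=\lfloor n/(2s)\rfloor\ge4Q$ and $N=2Ms\ge n/2$, so that $C\le cN$. Cut the first $N$ positions into blocks of size $s$, named from left to right
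$$A_M,\dots,A_1,B_1,\dots,B_M .$$
The other agents hold their tops and play no role. Agents of the $A$-blocks are *left* agents and those of the $B$-blocks are *right* agents. Each has a private *value* in $\{0,\dots,Q+1\}$, which determines her reach.

- An agent of $A_u$ with value $\alpha$ reaches the right end of $B_{\min(u+\alpha,M)}$.
- An agent of $B_w$ with value $\beta$ reaches the left end of $A_{w-\beta}$ if $w>\beta$. Otherwise she holds her top.

Two agents on the same side never form a swap pair. The two agents above form one exactly when
$$\beta\le w-u\le\alpha. \tag{1}$$
In particular, the allocation is Pareto-optimal whenever all left values are smaller than all right values.

**The adversary.** A *frame* of order $q$ is a sequence of integers $1\le\theta_0<\dots<\theta_q\le Q+1$. Its *cells* are the intervals $[\theta_{\gamma-1},\theta_\gamma)$ for $1\le\gamma\le q$. A value is *safe* for a left agent if it is below $\theta_0$, and for a right agent if it is at least $\theta_q$. Given the answers so far, the frame is *valid* if every agent has a possible safe value.

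An agent *misses* a cell if it contains none of her possible values. Let $\delta_i$ be the fraction of cells that agent $i$ misses. The *defect* of the frame is
$$\Phi=\sum_i\min(1,2\delta_i).$$

Before a round, we fix for each agent one possible value in every cell that she does not miss, called its *representative*. If she is asked $b$ questions, her answers on the representatives split these cells into at most $2^b$ *classes*. To *answer with* a class is to give the corresponding answers. This keeps all representatives of that class possible.

The first lemma lets the adversary survive one round.

**Lemma 2.** *Let $q$ be even. Suppose that there is a valid frame of order $(2q)^t$ and defect $\Phi$, and that the next round has $b$ questions in total. They can be answered so as to leave a valid frame of order $q$ and defect at most $\Phi+3b/t$.*

*Proof.* Index the cells lexicographically by the words of length $t$ over $\{1,\dots,2q\}$. Draw a word $z$ and an index $\ell\in\{1,\dots,t\}$, uniformly and independently. Let $J_\gamma$ be the union of the cells whose words begin with $z_1\cdots z_{\ell-1}\gamma$. Then $J_1,\dots,J_{2q}$ are consecutive intervals. The middle $q$ of them are the cells of the new frame.

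Consider an agent $i$ who is asked $b_i$ questions. If $z$ belongs to her class $Z$, let $p_\ell(z)$ be the fraction of letters $\gamma$ for which $J_\gamma$ contains a cell of $Z$. If she misses $z$, put $p_\ell(z)=1$.

If $z$ belongs to a class $Z$ and $p_\ell(z)>3/4$, she answers with $Z$. She then has possible values in both the first and the last quarter of the intervals $J_\gamma$, so she has a safe one. She misses a fraction $\delta_i'\le2(1-p_\ell(z))$ of the new cells. In all other cases she answers according to an old safe value, which remains safe. The new frame is therefore valid, and in every case
$$\min(1,2\delta_i')\le\mathbf 1[i\text{ misses }z]+4(1-p_\ell(z)). \tag{2}$$

Let $\mu(Z)=|Z|/(2q)^t$, and condition on $z\in Z$. Given its first $\ell-1$ letters, the next letter of $z$ takes $2q\,p_\ell(z)$ values. The chain rule for entropy thus gives
$$\ln|Z|\le\sum_{\ell=1}^t\mathbb E\big[\ln(2q\,p_\ell(z))\mid z\in Z\big].$$
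Since $1-p\le\ln(1/p)$, it follows that
$$\sum_{\ell=1}^t\mathbb E[1-p_\ell(z)\mid z\in Z]\le\ln\frac1{\mu(Z)} .$$
There are at most $2^{b_i}$ classes, of total measure $1-\delta_i$. By concavity,
$$\sum_Z\mu(Z)\ln\frac1{\mu(Z)}\le(1-\delta_i)\ln\frac{2^{b_i}}{1-\delta_i}\le b_i\ln2+\delta_i .$$
As $t\ge4$, the expectation of (2) is at most
$$\delta_i+\frac4t(b_i\ln2+\delta_i)\le2\delta_i+\frac{3b_i}t .$$
The left side of (2) is also at most $1$, so its expectation is at most $\min(1,2\delta_i)+3b_i/t$. Summing over the agents shows that some choice of $z$ and $\ell$ is as required. ∎

The second lemma shows that a small frame suffices to survive two rounds.

**Lemma 3.** *If, when two rounds remain, there is a valid frame of order $q_0$ and defect at most $N/1000$, then the protocol errs on some profile.*

*Proof.* Consider the classes of round $R-1$. The *outer* cell of a class is its first cell for a left agent, and its last cell for a right agent. Cut the frame into $100k$ windows of $h=1000k^2$ consecutive cells. An agent is *good* for a window if:

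1. she is asked at most $100c$ questions in this round, and so has at most $k$ classes;
2. none of her outer cells lies in the window;
3. she misses at most $h/10$ cells of the window.

At most $N/100$ agents violate the first condition. In a random window, each of the others violates the second with probability at most $1/100$. By Markov's inequality, agent $i$ violates the third with probability at most $10\delta_i$, and $\sum_i\delta_i\le N/1000$. So some window has at least $0.97N$ good agents. Take it as the new frame, and write it $\theta_0<\dots<\theta_h$.

In each block, go through the good agents in turn. *Assign* to each of them $100k$ cells of the window which lie in a single class of hers and are not yet assigned within the block. This is always feasible. Fewer than $100ks=800k^2$ cells are already assigned and she misses at most $100k^2$. At least $100k^2$ cells remain, spread over at most $k$ classes.

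Each good agent answers with the class of her assigned cells. This class meets the window and its outer cell lies outside, so the representative of the outer cell is safe. The other agents answer according to old safe values. The new frame is thus valid.

The questions of round $R$ are now determined. At least $0.96N$ good agents are asked at most $100c$ of them. Keeping the same representatives, the assigned cells of such an agent fall into at most $k$ new classes. Remove from each new class its last cell if she is a left agent, and its first cell if she is a right agent. Call the remaining cells *open* for her block. The number of open pairs (block, cell) is at least
$$0.96\cdot16Mk\cdot99k>1.5Mh .$$
Hence fewer than $Mh/2$ of the $2Mh$ pairs are not open.

For $1\le u\le M-Q$ and $1\le\gamma<h$, couple the pair $(A_u,\gamma)$ with the pair $(B_{u+\theta_\gamma},\gamma+1)$. These couples are disjoint, and there are $(M-Q)(h-1)>Mh/2$ of them. So in some couple both pairs are open.

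This yields an agent of $A_u$ with values $\alpha<\theta_\gamma\le\alpha'$, both possible, on which she gives the same answers in round $R$. It also yields an agent of $B_{u+\theta_\gamma}$ with two such values $\beta'<\theta_\gamma\le\beta$. Give everybody else a possible safe value. With $(\alpha,\beta)$, all left values are smaller than all right values, so the allocation is Pareto-optimal. With $(\alpha',\beta')$, the two agents form a swap pair by (1). The protocol receives the same answers in both cases. ∎

*Proof of Theorem 2.* Initially, the frame with cells $\{1\},\dots,\{Q\}$ is valid and has defect $0$. Applying Lemma 2 to the first $R-2$ rounds leaves a valid frame of order $q_0$ and defect at most $3C/t\le N/1000$. By Lemma 3 the protocol errs, a contradiction. Therefore $n<8sQ$.

We have $\log(8s)\le106c$, $\log q_0\le317c$ and $\log q_{j+1}\le2t\log q_j$. Hence
$$\log n\le106c+317c\,(6000c)^{R-2}\le(6000c)^{R-1}.$$
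Finally, $C\ge n-1\ge n/2$ implies $c\le4C/n$, and the bound follows. ∎

In particular, the optimal cost is $\Theta(n\log n)$ both for one round and for two.

## 5. Linear communication in the fewest rounds: the Relay

By Theorem 2, a protocol of cost $O(n)$ needs $\Omega(\log\log n)$ rounds. The Sonar does not attain this, since all its agents speak in every round but the last. We now let groups of agents take turns. The first step reduces CheckPO to computing maxima.

**Lemma 4.** *Cut the axis into $m\ge2$ consecutive blocks, and suppose that the center knows the largest and the smallest reach in each. Then it can either conclude 'not PO', or name fewer than $2m$ pairs of blocks such that every swap pair lies in the union of one of them.*

*Proof.* Link blocks $P<T$ if they are adjacent, or if some agent of $P$ reaches into or beyond $T$ and some agent of $T$ reaches into or beyond $P$. Every swap pair lies in the union of two linked blocks.

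Suppose that two links cross, with $P<P'<T<T'$. Neither joins adjacent blocks. So some agent of $P'$ envies all of $T$, and some agent of $T$ envies all of $P'$, and these two form a swap pair. If no links cross, Observation 2 applies. ∎

The union of two blocks is again a single-peaked market, so the linked pairs can be checked separately and in parallel. The maxima will be computed with the help of a counting argument.

**Observation 3.** *Consider $G$ items with ranks in $\{0,\dots,H\}$, all initially $0$. A step selects an item $X$ of lowest rank and an item $Y$ of highest rank, distinct unless only one is left. It either removes one of them, or gives $X$ the rank of $Y$ plus one. Then there are at most $H+2G$ steps.*

*Proof.* The ranks present always form an interval of integers. So a removal lowers the highest rank by at most one, while a promotion raises it by one. There are at most $G$ removals, hence at most $H+G$ promotions. ∎

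The next result is due to Gao et al. (1993). We include a proof because we then extend it from agents to groups.

**Lemma 5.** *If $m$ agents each hold a $d$-bit number, the maximum can be found with $O(m+d)$ successive questions of the form "is your number at least $v$?".*

*Proof.* The rank of an agent is the number of her leading bits that the center has recorded. Let $Y$ have rank $\rho$. With two questions, $X$ compares her first $\rho$ bits with those of $Y$. If they differ, the agent with the smaller prefix is removed. If they agree and $\rho<d$, then $X$ gives her next bit and is promoted. If they agree and $\rho=d$, then $X$ is removed, unless she is the last agent. Observation 3 bounds the number of steps. ∎

**Lemma 6.** *If $m\le2^d$ agents each hold a $d$-bit number, the maximum can be found in $O(\log d)$ rounds at cost $O(m+d^{14})$.*

*Proof.* Let $D\le4d^2$ be the least number of the form $2^{2^j}$ that is at least $2d$. By appending indices and zeros, we may assume that the agents hold distinct strings of length $D$. We discard an agent only when another is known to hold a larger string.

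There is a stage for each $k=2,4,16,\dots,D$, where each value is the square of the previous one. Let $m'$ candidates enter stage $k$. If $m'<64D^6$, they announce their strings, at cost $O(d^{14})$, and we stop. Otherwise put
$$H=\frac{\log D}{\log k},\qquad K=4k^2,\qquad s=\lceil m'/H\rceil\ge4DK^2 ,$$
and split the candidates evenly into $H$ groups. We will keep at most $m'/k^2$ of them, using $O(H)$ rounds and $O(m'k\log k)$ bits.

A group is *united* at depth $x$ if its remaining members share a known prefix of length $x$. It is *scattered* at depth $x$ if no prefix of that length is shared by more than $s/K$ of them. Both properties persist when members are discarded.

To *probe* a group at depth $x$, collect the fingerprints of its prefixes of length $x$ (Lemma 1). In a second round, each member says which listed string is her prefix, or in which gap of the sorted list her prefix falls. Keep only the members in the highest occupied position. The group is then united at $x$ if that position is a listed string, and scattered at $x$ otherwise. A probe costs $O(s\log k)$ bits. Several depths can be probed at once, and the largest member of the group always survives.

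A group of *rank* $\rho$ comes with an interval $[x,y]$ of length $D/k^\rho$ such that it is united at $x$ and scattered at $y$. Initially every group has rank $0$ and interval $[0,D]$. Select groups $X$ and $Y$ as in Observation 3, and let $[x,y]$ be the interval of $Y$.

If $Y$ has rank $H$, then $y=x+1$. So $Y$ has at most $2s/K$ members, and it *retires* from the stage. Otherwise, probe $X$ at the $k+1$ equally spaced depths from $x$ to $y$, omitting the two ends if $X=Y$. There are two cases.

- *$X$ is known to be united at $x$ and scattered at $y$.* Then it is united at one of these depths and scattered at the next. It takes that interval and is promoted.
- *Otherwise*, at depth $x$ or $y$ one of the two groups is united, with prefix $p$, and the other is scattered. The members of the scattered group compare their prefixes with $p$. If one of these is larger, the whole united group is discarded and retires. If none is, the members below $p$ are discarded, and the scattered group retires with at most $s/K$ members.

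By Observation 3, all groups retire within $3H$ steps. Each step takes at most three rounds and $O(sk\log k)$ bits. At most $H\cdot2s/K\le m'/k^2$ candidates remain, as claimed.

By induction, at most $4m/k^2$ candidates enter stage $k$. The stages therefore cost $O(m\sum_k(\log k)/k)=O(m)$ bits and take $O(\sum_k\log D/\log k)=O(\log d)$ rounds. After the last stage, at most $4m/D^4$ candidates remain, and they announce their strings. ∎

The *Relay* has three phases. Within a phase, all blocks and submarkets are treated in parallel.

1. Cut the axis into blocks of size $B=d^{14}$, the last one possibly shorter. Find their extreme reaches by Lemma 6, and apply Lemma 4.
2. Cut each resulting submarket into blocks of size $B'=\lceil\log(2B)\rceil$. Reaches within a submarket are $B'$-bit numbers. Find the extreme ones by Lemma 5, and apply Lemma 4 again.
3. Run the Diver on each resulting submarket.

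For the finitely many $n$ with $n\le d^{14}$, we simply run the Diver.

**Theorem 3.** *The Relay solves CheckPO at cost $O(n)$ in $O(\log\log n)$ rounds. Every protocol of cost $O(n)$ needs $\Omega(\log\log n)$ rounds.*

*Proof.* Correctness follows from Observation 1 and Lemma 4. The first phase treats $O(n/B)$ blocks, each with $O(B)$ bits and $O(\log d)$ rounds. The other two phases treat $O(n/B')$ blocks or submarkets, each with $O(B')=O(\log d)$ successive questions. The lower bound follows from Theorem 2. ∎

Fingerprints are unusual questions. Those of the Diver can all be phrased as *comparisons*, "do you prefer $r_j$ to $r_{j'}$?". Under this restriction, exponentially more rounds are needed. The adversary below is the interval-shrinking argument for threshold queries, which is also used for approximate medians in arXiv:2612.46010 (Proposition 3.2).

**Proposition 1.** *An $R$-round protocol for CheckPO that asks only comparisons has cost $\Omega(n^{1+1/R})$. For such protocols, $\Theta(\log n)$ rounds are necessary and sufficient to achieve cost $O(n)$.*

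*Proof.* Use the instances of Section 4, with $c$ as there but with $s=1$, $t=10c$ and $Q=2t^R$. Suppose that $M\ge4Q$. For the preferences given after Definition 1, the answer to a comparison is a monotone function of the value.

We maintain an interval $W$ of values, initially $\{1,\dots,Q\}$. Every left agent keeps a possible value at most $\min W$, and every right agent keeps one at least $\max W$. An agent is *intact* if all of $W$ is possible for her.

In each round, cut $W$ into $t$ equal parts. Each question is non-constant on at most one part. Take as the new $W$ the part for which this happens least often. Intact left agents answer according to its minimum, intact right agents according to its maximum, and the others according to the values they keep.

At the end $W=\{\theta,\theta+1\}$, and at most $C/t\le M/5$ agents are not intact. So for some $u\le M-Q$, the agents of $A_u$ and $B_{u+\theta}$ are both intact. Give the others the values they keep. By (1), the values $(\theta,\theta+1)$ for these two agents make the allocation Pareto-optimal, and $(\theta,\theta)$ do not. Hence $M<4Q$, which gives $c=\Omega(n^{1/R})$.

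For the upper bound, apply Lemmas 5 and 4 to blocks of size $d$, and then run the Diver. Each nontrivial question "is $e_i\ge v$?" amounts to comparing $r_i$ with $r_v$ or with $r_{v-1}$. ∎

## 6. Sharing the questions: the Zipper

We now turn to the load, with no limit on the number of rounds. The *level* of agent $i$ is the scale of the smallest dyadic interval containing both $i$ and $e_i$. It can be written with $\lambda=\lceil\log(d+1)\rceil$ bits.

The *Zipper* first asks every agent whether $e_i>i$. If so she *looks right*, and otherwise she *looks left*. It then treats the dyadic intervals of size at least two, by increasing size. For each of them it forms two queues of agents not yet *dismissed*, ordered from the middle outwards. One holds the agents of the left half who look right, and the other holds the agents of the right half who look left. While both queues are nonempty, it repeats the following.

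1. The head who reached the front last (either one at the start) is asked whether she envies the other head. If not, she is dismissed.
2. If she does, the other head is asked the converse question. If the answer is yes, the Zipper returns 'not PO'. Otherwise that head is dismissed.

Within one interval an agent is questioned at most twice. When a queue becomes empty, at most one questioned agent survives, and she was questioned once. If the interval has size at least $\lambda$, she announces her level, unless she has already done so.

From then on she is questioned only in the interval whose scale is her level. The center knows her other answers, which are yes at smaller scales and no at larger ones. After the last interval, the Zipper returns 'PO'.

**Proposition 2.** *The Zipper solves CheckPO with cost $O(n)$ and load $\log\log n+O(\log\log\log n)$.*

*Proof.* We show by induction that no dismissed agent belongs to a swap pair, and that no treated interval contains one. Suppose that the left head $i$ does not envy the right head $j$; the other case is symmetric. A swap partner of $i$ would look left and lie strictly between $i$ and $j$. She cannot be in the left half, which contains no swap pair. She cannot be in the right half either, since she would already have been dismissed. So $i$ has no partner. Once a queue is empty, no swap pair straddles the middle.

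There are $n$ initial questions and at most $2n$ questions about envy. Fewer than $2n/\lambda$ intervals have size at least $\lambda$, so the levels cost at most $2n$ bits.

An agent answers one initial question. She survives at most $\log\lambda+1$ intervals in which she is questioned before announcing her level, with one question in each. Apart from the $\lambda$ bits of her level, she gives at most two further answers. The load is thus at most $\lambda+\log\lambda+4$. ∎

This load is optimal within a factor $2+o(1)$, even among protocols of unlimited cost.

**Theorem 4.** *Every protocol for CheckPO has load at least $\frac12\log\lfloor\log n\rfloor$.*

*Proof.* Let $L=\lfloor\log n\rfloor-1$. Group the first $2^{L+1}$ agents into $2^L$ *sites* of two neighbours, and let the other agents hold their tops. In this proof, dyadic intervals consist of sites.

A site with value $\ell\in\{0,\dots,L\}$ *covers* the dyadic interval of scale $\ell$ containing it. This means that its first agent reaches the left end of that interval and its second agent reaches the right end. There is a swap pair if and only if two distinct sites cover each other.

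We answer the questions one at a time. For each site $z$ we keep a nonempty set $V_z$ of values that agree with the answers of both its agents. We also keep a partition of the sites into dyadic intervals. Each part has one *leader* $z$, which covers exactly that part under the value $\min V_z$. The other sites are *frozen* at a single value. Initially $V_z=\{0,\dots,L\}$ and each site leads its own part.

A frozen site answers according to its value. A leader $z$ gives an answer shared by at least half of $V_z$, and $V_z$ shrinks accordingly. If $\min V_z$ rises, the interval that $z$ now covers is a union of parts. We merge these parts under $z$, and freeze each of their other leaders at its minimum value.

A site that becomes frozen covers only its former part, so it covers no other site that was a leader at that moment. Under the minimum values, therefore, no two sites cover each other, and the protocol must return 'PO'.

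We claim that some leader ends with $|V_z|=1$. If only one part remains, its leader has $V_z=\{L\}$. Otherwise take a smallest part. Its dyadic sibling is also a part. If both leaders still had a value above their minimum, they could cover each other, and the answer 'PO' would be wrong. This proves the claim.

Each question to this leader removed at most half of its values. So its two agents together answered at least $\log(L+1)$ questions. ∎

## 7. Future work

Two small gaps remain: a factor $\log\log n$ in the cost for fixed $R\ge3$, and a factor two in the load. We also do not know whether one protocol can combine linear cost, $O(\log\log n)$ rounds and $O(\log\log n)$ load, since the Relay lets a few agents announce their whole reach. Finally, our adversaries rely on the protocol being deterministic, and we leave the corresponding trade-offs for randomized protocols open.
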